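\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Energy Integral in Discrete-Time Optimal Control:\\
the Sharp Exponent for Approximate Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the energy integral of an autonomous optimal control problem survives Euler discretization with step $h$. The state has dimension $n$, the control set is arbitrary, and the data are $C^{1,1}$ in the state, uniformly in the control. Consider a bounded extremal on a bounded time interval which satisfies the maximality condition up to $O(h)$. We prove that the maximized Hamiltonian is constant along it up to $O(h^{1/(2n+1)-\eta})$, for every $\eta>0$. Nothing is assumed about normality or switchings. In this class of extremals the exponent $1/(2n+1)$ cannot be increased. For extremals with exact maximality, the best exponent lies between $1/(2n+1)$ and $1/(2n)$.
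\end{abstract}

\noindent\textbf{Keywords:} discrete time optimal control, Pontryagin extremals, approximate maximum principle, constancy of the Hamiltonian, energy drift, chattering.

\section{Introduction}

The maximized Hamiltonian of an autonomous optimal control problem is constant along every Pontryagin extremal \cite{Pontryagin}. This conservation law is useful because it asks so little: the control set is arbitrary, and the extremal may be abnormal, singular or chattering. In discrete time, Torres \cite{Torres} proved a Noether theorem which recovers the integrals of momentum type. He pointed out that the energy is beyond the reach of that theorem, since discrete time has no continuous translations, and he left its treatment open.

Exact conservation is too much to expect with a fixed step (cf.\ e.g.\ \cite{GeMarsden,BourdinTrelat}), although it can be restored by letting the time nodes vary \cite{Lee,BourdinDhar}. With a fixed step $h$, the question is how large the defect can be. If the maximized Hamiltonian is smooth, the discrete extremals are orbits of the symplectic Euler method. The defect is then $O(h)$, and in the analytic case this remains true for exponentially long times \cite{BenettinGiorgilli,HLW}. Under control constraints, however, the maximized Hamiltonian is in general only Lipschitz. A single switching can change it by an amount of order $h$, and the number of switchings can be of order $1/h$. Adding up the local errors therefore gives nothing. Error bounds for the optimal value are available in nonsmooth settings \cite{Sandberg}, but they do not concern the energy of an extremal.

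The closest results we know of belong to game theory. For certain bilinear problems whose control set is a product of two simplices, the extremals are the runs of alternating fictitious play, and the energy is the unnormalized duality gap (cf.\ the geometric description in \cite{ALW21}). Robinson \cite{Robinson} and Shapiro \cite{Shapiro} bound that gap with an exponent which depends on the number of pure strategies. For polytopes this gives an exponent depending on the number of vertices \cite{Gidel}. Daskalakis and Pan \cite{DP} showed, by nesting cycles inside one another, that convergence can be as slow as $t^{-1/(n+1)}$ when each player has $n+1$ strategies; see also \cite{Wang,ALW26}. For the related Frank--Wolfe iteration for monotone variational inequalities, Hough \cite{Hough} proves convergence on compact convex sets, with rates when the set is strongly convex.

Here we treat nonlinear problems with arbitrary control sets, assuming only uniform $C^{1,1}$ bounds in the state. Our result concerns bounded extremals on a bounded time interval, and allows an error $O(h)$ in the maximality condition. We show that the best exponent in an estimate $O(h^{\alpha})$ for the energy defect, understood as a supremum, is
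\[
\alpha=\frac1{2n+1},
\]
where $n$ is the dimension of the state. The bound does not depend on the number of controls or on the shape of the control set. We are not aware of any earlier rate in this generality. Exact extremals obey the same bound, and we construct exact extremals with defect of order $h^{1/(2n)}$. We do not decide where their best exponent lies between these two values, nor whether the estimate holds at $\alpha=1/(2n+1)$ itself. As a corollary we obtain the sharp exponent for approximate extremals in continuous time.

\section{Discrete-Time Optimal Control}

Let $\Omega$ be a nonempty set and let $h>0$. Problem $(P_h)$ consists in minimizing
\[
h\sum_{k=0}^{N-1}L(x(k),u(k))
\]
over the sequences $x(k)\in\R^n$, $u(k)\in\Omega$ which satisfy
\begin{equation}\label{eq:state}
x(k+1)=x(k)+hf(x(k),u(k)),\qquad k=0,\dots,N-1,
\end{equation}
and given boundary conditions. The boundary conditions play no role below. Fix $\psi_0\le0$, write $z=(x,\psi)\in\R^{2n}$, and put
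\[
H(z,u)=\psi_0L(x,u)+\psi\cdot f(x,u),\qquad
\cH(z)=\sup_{u\in\Omega}H(z,u).
\]
Let $A\ge1$, and let $B\subset\R^{2n}$ be the closed ball of radius $A$ about the origin. Our standing hypothesis is:
\begin{description}
\item[(A)] $Nh\le A$, and for every $u\in\Omega$ the function $H(\cdot,u)$ is differentiable on $B$, with $|H|\le A$, $|\nabla H|\le A$, and $\nabla H$ Lipschitz with constant $A$.
\end{description}
Gradients are taken with respect to $z$. It follows that $\cH$ is $A$-Lipschitz on $B$ and that $\cH+A|\cdot|^2$ is convex there.

\begin{definition}
Let $\eps\ge0$ and write $\hat z(k)=(x(k),\psi(k+1))$. A sequence $(x(k),u(k),\psi_0,\psi(k))$ is an \emph{$\eps$-extremal} of $(P_h)$ if, for $k=0,\dots,N-1$, it satisfies \eqref{eq:state}, the adjoint system
\[
\psi(k)=\psi(k+1)+h\frac{\partial H}{\partial x}(\hat z(k),u(k)),
\]
and the maximality condition
\[
H(\hat z(k),u(k))\ge\cH(\hat z(k))-\eps .
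\]
It is \emph{exact} if $\eps=0$. It \emph{lies in $B$} if all the points $(x(k),\psi(k))$ and $\hat z(k)$ do. Its \emph{energy} is $E(k)=\cH(\hat z(k))$.
\end{definition}

\begin{remark}
The Hamiltonian of the discrete maximum principle for $(P_h)$ is $\psi\cdot x+hH$. Exact extremals are therefore the extremals of \cite{Torres}, with $\psi(0)$ defined by the adjoint system. The abnormal case $\psi_0=0$ is included.
\end{remark}

\begin{remark}
Without convexity assumptions, a minimizer of $(P_h)$ need not satisfy the exact maximality condition, and one has to work with approximate ones (cf.\ \cite{MS}). A positive $\eps$ also accounts for the tolerance of a numerical maximization.
\end{remark}

\section{The Energy Integral}\label{sec:main}

We write $\osc$ for the difference between the largest and the smallest value.

\begin{theorem}[Discrete-Time Energy Theorem]\label{th:main}
Let $0<\eta<1/(2n+1)$. There is a constant $C=C(n,A,\eta)$ such that, under \textup{(A)}, every $\eps$-extremal of $(P_h)$ lying in $B$ satisfies
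\[
\osc E\le C\,(h+\eps)^{\frac1{2n+1}-\eta}.
\]
\end{theorem}

\begin{remark}
Section~\ref{sec:ex} shows that for $\eps=h$ the exponent cannot be increased, even when $\Omega$ is a polytope and $f$, $L$ are linear in $u$.
\end{remark}

The theorem follows from a statement about curves. Let $J(\alpha,\beta)=(\beta,-\alpha)$ for $\alpha,\beta\in\R^n$.

\begin{proposition}\label{prop}
Let $\cH$ be $A$-Lipschitz on $B$, with $\cH+A|\cdot|^2$ convex. Let $T\le A$ and $\eps>0$, and let $z:[0,T]\to B$ be absolutely continuous, with $\dot z=Jg$ and $|g|\le A$. Put $e(t)=\cH(z(t))$. Suppose that, for almost every $s$ and all $y\in B$,
\begin{equation}\label{eq:slack}
\sigma_s(y):=\cH(y)-e(s)-g(s)\cdot(y-z(s))+A|y-z(s)|^2+\eps\ \ge0 .
\end{equation}
Then $\osc e\le C(n,A,\eta)\,\eps^{1/(2n+1)-\eta}$ for $0<\eta<1/(2n+1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Interpolate the points $(x(k),\psi(k))$ linearly at the times $kh$. On the $k$-th step we have $\dot z=Jg$ with $g=\nabla H(\hat z(k),u(k))$, and $|z(s)-\hat z(k)|\le Ah$. Hence
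\[
H(z(s),u(k))\ge e(s)-\eps-2A^2h,\qquad |g-\nabla H(z(s),u(k))|\le A^2h .
\]
The inequality $\cH(y)\ge H(y,u(k))$ and Taylor's formula at $z(s)$ give \eqref{eq:slack}, with $\eps+4A^3h$ in place of $\eps$. Since $|E(k)-e(kh)|\le A^2h$, the proposition gives the result.
\end{proof}

The rest of the section proves Proposition~\ref{prop}. The plan is as follows. If the energy changes by $\Delta$, we mark $\Delta/\eps$ times at which it has different values, and attach to each of them a convex set in a bounded region of $\R^{2n}$. Two of these sets can meet only if the curve nearly closes up between the two times. A nearly closed loop confines the curve, and to escape from it the curve has to enlarge the convex body spanned by its velocities. Comparing volumes, we find that there is room for only about $\Delta^{-2n}$ marked times.

We may assume that $\eps$ is small in terms of $n,A,\eta$. The letters $c,C$ denote positive constants depending only on these three quantities. We write $X\lesssim Y$ for $X\le C(\log(1/\eps))^{C}\,Y$.

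\subsection{Two lemmas of convexity}

A \emph{body} is a compact convex subset of $\R^{2n}$, symmetric about $0$, with nonempty interior. For a body $Q$ we write $|Q|$ for its volume, $\|\xi\|_Q=\max_{v\in Q}\xi\cdot v$ for its support function, and $Q^\circ=\{\xi:\|\xi\|_Q\le1\}$.

\begin{lemma}\label{lem:john}
Let $Q\subset Q'$ be bodies.
\begin{description}
\item[(i)] $|Q|\,|Q^\circ|\ge c$.
\item[(ii)] There are $\xi_1,\dots,\xi_{2n}\in Q^\circ$ with $\{v:\max_i|\xi_i\cdot v|\le1\}\subset2nQ$.
\item[(iii)] If $p\in\{1,2\}$ and $v_1,\dots,v_p\in Q'$, then for all vectors $\xi_1,\dots,\xi_p$,
\[
|\det(\xi_i\cdot v_j)|\le C\frac{|Q'|}{|Q|}\prod_{i=1}^p\|\xi_i\|_Q .
\]
\end{description}
\end{lemma}

\begin{proof}
By John's theorem \cite{John}, a body lies between an ellipsoid $\mathcal E$ and $\sqrt{2n}\,\mathcal E$. The three statements are invariant under linear changes of coordinates, so we may take the ellipsoid of $Q$ to be the unit ball. Then (i) and (ii) are clear. All semiaxes of the ellipsoid of $Q'$ are at least $c$. The product of the $p$ largest is therefore at most $C|Q'|$, which gives (iii).
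\end{proof}

The next lemma uses the familiar exponential smoothing of a maximum (cf.\ \cite{Nesterov}), summed over all scales.

\begin{lemma}\label{lem:gamma}
There is a map $\Gamma:B\to\R^{2n}$ with $|\Gamma|\lesssim1$ and the following property. For $y,y'\in B$ put $D=(\Gamma(y')-\Gamma(y))\cdot(y'-y)$. Then $|y'-y|^2\le D$ and, for almost every $s$,
\begin{equation}\label{eq:gamma}
|\sigma_s(y')-\sigma_s(y)|\le C\Big(D+\sqrt{D(\sigma_s(y)+\eps)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
The function $F=\cH+A|\cdot|^2$ is convex and $3A^2$-Lipschitz on $B$. For $q$ in the ball $G=\{|q|\le3A^2\}$ put
\[
\sigma^q(y)=F(y)-q\cdot y+\max_{v\in B}\,(q\cdot v-F(v)).
\]
This function is convex in $y$, convex in $q$, and takes values in $[0,C]$. It vanishes when $q$ is a subgradient of $F$ at $y$, and $G$ contains such a subgradient for each $y$. For $q=g(s)+2Az(s)$ the difference $\sigma_s-\sigma^q$ is constant, and it is nonnegative because $\min_B\sigma^q=0$. So it suffices to prove \eqref{eq:gamma} for the functions $\sigma^q$.

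For $r>0$ let $\pi_{r,y}$ be the probability density on $G$ proportional to $q\mapsto\exp(-\sigma^q(y)/r)$. It is log-concave. Let $\Gamma_r(y)$ be its mean and put $\Gamma(y)=y+\sum_r\Gamma_r(y)$. Here $r$ runs through $\eps,2\eps,4\eps,\dots$, up to the first value exceeding $\max_{q,y}\sigma^q(y)$. Then $|\Gamma|\lesssim1$.

Let $X=y'-y$ and $y_t=y+tX$, and let $V_r(t)$ be the variance of $q\cdot X$ under $\pi_{r,y_t}$. Differentiation gives $\frac{d}{dt}\Gamma_r(y_t)\cdot X=V_r(t)/r$. Hence
\begin{equation}\label{eq:D}
D=|X|^2+\sum_r\frac1r\int_0^1V_r(t)\,dt .
\end{equation}

Suppose that $\sigma^{q_0}(y_t)\le r$, and write $\pi=\pi_{r,y_t}$, $\bar q=\Gamma_r(y_t)$. Then $\pi(q_0)\ge\frac13\max\pi$, so log-concavity gives $\pi((q+q_0)/2)\ge\frac12\pi(q)$ on $G$. By a change of variables,
\begin{equation}\label{eq:var}
V_r(t)\ge2^{-2n-1}\int_G\Big(\Big(\frac{q+q_0}2-\bar q\Big)\cdot X\Big)^2\pi(q)\,dq
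\ge c\,((q_0-\bar q)\cdot X)^2 .
\end{equation}

Now fix $q\in G$. Let $\sigma^*=\max\{\sigma^q(y),\sigma^q(y')\}$, and choose $r$ in our list with $\sigma^*\le r\le\eps+2\sigma^*$. By convexity, $\sigma^q(y_t)\le r$ for $0\le t\le1$. For almost every $t$ we have $\frac d{dt}\sigma^q(y_t)=(q_t-q)\cdot X$, where $q_t\in G$ is a subgradient of $F$ at $y_t$. Apply \eqref{eq:var} to $q$ and to $q_t$, integrate, and use \eqref{eq:D}. For $\delta=|\sigma^q(y')-\sigma^q(y)|$ this gives
\[
\delta^2\le CrD\le CD(\eps+\sigma^q(y)+\delta),
\]
and \eqref{eq:gamma} follows.
\end{proof}

\subsection{Blocks and typical points}

Put
\[
P=\lceil\log^3(1/\eps)\rceil,\qquad \mu_j=P^j\eps,\qquad
\theta=\eps^{-\eta^2},\qquad R=P^\nu,
\]
where $\nu$ is the least integer with $P^\nu\ge\eps^{-\eta}$. We may assume $\osc e\ge\mu_2$. Let $m$ be the largest integer with $\mu_m\le\osc e$, and put $\Delta=\mu_m$. Then $\osc e\lesssim\Delta\le C$ and $m=o(\log(1/\eps))$.

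Call a time interval a \emph{crossing} if on it $e$ starts at one end of its range and finishes at the other. Divide the range of a crossing into $P$ equal parts. For each part, take the first time at which $e$ reaches its far end, and the last earlier time at which $e$ is at its near end. This gives $P$ successive non-overlapping crossings, the \emph{children} of the given one. Start from a crossing whose range has length $\Delta$, and iterate. We obtain a tree of \emph{blocks} of levels $m,m-1,\dots,0$, with $\osc e=\mu_j$ on each block of level $j$. The left endpoints of the $P^m$ blocks of level $0$ are called \emph{points}.

For a block $U$ of level $j$, let $\tau(U)$ be its length and $w(U)=\tau(U)/\mu_j$. Let $Z(U)$ be the body with support function
\[
\|\xi\|_{Z(U)}=|\xi|+\frac1{\mu_j}\int_U|\xi\cdot\dot z|\,ds .
\]
It contains the unit ball and all the vectors $(z(t')-z(t))/\mu_j$ with $t,t'\in U$. Moreover,
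\begin{equation}\label{eq:crude}
c\eps\le\tau(U)\le A,\qquad Z(U)\subset\{|v|\le1+Aw(U)\}\subset\{|v|\le C/\eps\}.
\end{equation}
Given a point $a$, let $U_0\subset\dots\subset U_m$ be its block of level $0$ and the ancestors of that block. Write $\tau_j,w_j,Z_j$ for $\tau(U_j),w(U_j),Z(U_j)$.

\begin{definition}
The point $a$ is \emph{typical} if the following hold.
\begin{description}
\item[(T1)] $Z_i\subset PZ_j$ and $w_i\le Pw_j$ whenever $i\le j$.
\item[(T2)] For each $i<m$, the block $U_i$ has earlier siblings, and as $U$ runs through them, $Z_i\subset P\conv\bigcup Z(U)$ and $\tau_i\le P\max\tau(U)$. The same holds for its later siblings.
\end{description}
\end{definition}

\begin{lemma}\label{lem:typical}
At least half of the points are typical.
\end{lemma}

\begin{proof}
Let $U'$ run through the blocks of level $i$ descending from a block $U$ of level $j$. The mean of $w(U')$ is at most $w(U)$, and the mean of $\|\xi\|_{Z(U')}$ is at most $\|\xi\|_{Z(U)}$. By Lemma~\ref{lem:john}(ii) and Markov's inequality, (T1) fails for a given pair $(i,j)$ on a proportion at most $C/P$ of the points.

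Next, run through the children of a block in either order. Apart from the first one, each child violating (T2) on that side at least doubles either the maximal length seen so far or, by Lemma~\ref{lem:john}(iii), the volume of the convex hull of the bodies seen so far. By \eqref{eq:crude} there are at most $C\log(1/\eps)$ such children. The proportion of points which are not typical is thus at most $C(m^2+m\log(1/\eps))/P<1/2$.
\end{proof}

\subsection{Returns}

Fix a typical point $a$. The \emph{level} of a point $b\ne a$ is the level of the least common ancestor of their blocks. Put
\begin{gather*}
\langle X\rangle_j=\frac1{\tau_j}\int_{U_j}|g\cdot X|\,ds,\qquad
\ell_j=\max_{t\in U_j}|z(t)-z(a)|,\\
\rho_j=\mu_j+\ell_j^2+\max_{i\le j}\frac1{\tau_i}\int_{U_i}\sigma_s(z(a))\,ds .
\end{gather*}
For $b$ of level $j$ put
\[
X_b=z(b)-z(a),\qquad d_b=\mu_j+\max_{i\le j}\langle X_b\rangle_i .
\]
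Let $K$ be the convex hull of the unit ball and of all the vectors $\pm X_b/d_b$, and let
\[
Q_j=\conv(K\cup Z_0\cup\dots\cup Z_j).
\]
Note that $X_b/d_b\in Z_j$ when $b$ has level $j$. By (T1) and \eqref{eq:crude},
\begin{equation}\label{eq:top}
w_j\lesssim1/\Delta\ \text{ for all } j,\qquad |v|\lesssim1/\Delta\ \text{ for all }v\in Q_m .
\end{equation}
Since $\dot z=Jg$, we also have
\begin{equation}\label{eq:chord}
|J(z(t)-z(a))\cdot Y|\le\tau_j\langle Y\rangle_j\qquad(t\in U_j,\ Y\in\R^{2n}).
\end{equation}

Call a level $j$ \emph{regular} if $j\ge2$, $\tau_j\le\theta\tau_{j-2}$ and $|Q_j|\le\theta|Q_{j-2}|$. The sequences $\tau_j$ and $|Q_j|$ are nondecreasing. By \eqref{eq:crude}, all but at most $C$ levels are regular.

\begin{definition}
A point $b\ne a$ is a \emph{return} for $a$ if
\[
\big(\Gamma(z(b))-\Gamma(z(a))\big)\cdot X_b\le2d_b/R .
\]
We denote by $\Sigma$ the set of levels of the returns for $a$.
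\end{definition}

Let $b$ have level $j\ge2$, and let $I\subset U_j$ be the interval between $a$ and $b$. It contains all the siblings of $U_{j-2}$ on one side. By (T2),
\begin{equation}\label{eq:loop}
\mu_j\lesssim|e(b)-e(a)|,\qquad \tau_{j-2}\lesssim|I|,\qquad
\|\xi\|_{Z_{j-2}}\lesssim|\xi|+\frac1{\mu_j}\int_I|\xi\cdot\dot z|\,ds .
\end{equation}

\begin{lemma}\label{lem:return}
If $b$ is a return of regular level $j$, then $\mu_j\le d_b\lesssim\theta\rho_j/R$.
\end{lemma}

\begin{proof}
For any $t$, with $X=z(t)-z(a)$, formula \eqref{eq:slack} gives
\begin{multline}\label{eq:diff}
\sigma_s(z(t))-\sigma_s(z(a))=e(t)-e(a)-g(s)\cdot X\\
+A\big(|z(t)-z(s)|^2-|z(a)-z(s)|^2\big).
\end{multline}
Take $t=b$ and $s\in U_j$, and let $D$ be the quantity of Lemma~\ref{lem:gamma} for the pair $z(a),z(b)$. The last term of \eqref{eq:diff} has absolute value at most $3A|X_b|\ell_j\le3A\sqrt{D\rho_j}$. Hence
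\begin{equation}\label{eq:flat}
|e(b)-e(a)-g(s)\cdot X_b|\le C\Big(D+\sqrt{D(\sigma_s(z(a))+\rho_j)}\Big).
\end{equation}
The mean of $g\cdot X_b$ over $I$ is zero, because $\int_Ig\,ds=\pm JX_b$. The mean of $\sigma_s(z(a))$ over $I$ is at most $\tau_j\rho_j/|I|\lesssim\theta\rho_j$. Averaging \eqref{eq:flat} over $I$, we obtain
\[
\mu_j\lesssim|e(b)-e(a)|\lesssim D+\sqrt{D\theta\rho_j}.
\]
Averaging \eqref{eq:flat} over $U_i$, for $i\le j$, then gives the same bound for $\langle X_b\rangle_i$. Since $D\le2d_b/R$, it follows that
\[
d_b\lesssim d_b/R+\sqrt{d_b\theta\rho_j/R}.
\]
As $R\ge\eps^{-\eta}$, the first term on the right can be absorbed on the left.
\end{proof}

\subsection{Growth of volume}

A \emph{stage} is a triple $(j,Q,\kappa)$ of one of the forms
\[
(-1,K,1)\qquad\text{or}\qquad
\Big(j,\ Q_{j-2},\ \frac{\theta\rho_j}{R\mu_j}\Big),\quad j\in\Sigma\text{ regular}.
\]
We put $\rho_{-1}=0$. By Lemma~\ref{lem:return}, $\kappa\gtrsim1$ for every stage. The next lemma expresses the confinement of the curve by a nearly closed loop.

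\begin{lemma}\label{lem:trap}
Let $(j,Q,\kappa)$ be a stage. Let $l>j$, $t\in U_l$ and $X=z(t)-z(a)$. If a body $Q'$ contains $Q$ and $X/\mu_l$, then
\[
\frac{\|JX\|_{Q'}}{w_l}\lesssim\frac{|Q'|}{|Q|}\,S,
\qquad S:=\kappa\mu_l+\rho_j+|X|^2 .
\]
\end{lemma}

\begin{proof}
Put $\xi=JX/\tau_l$. Then $|\xi|\le A$, $\xi\cdot X=0$ and $\xi\cdot\dot z=g\cdot X/\tau_l$. We must prove that $\|\xi\|_{Q'}\lesssim(|Q'|/|Q|)\,S/\mu_l$. Let $M$ be the largest of the number $1$ and the ratios $|\xi\cdot X_b|/d_b$, where $b$ runs through the points of level at least $j-1$. We first show that
\begin{equation}\label{eq:xi}
\|\xi\|_Q\lesssim MS/\mu_l .
\end{equation}
For $j=-1$ this follows from the definition of $K$. Otherwise let $b_0$ be a return of level $j$, and let $I$ be the interval between $a$ and $b_0$. For $s\in I$, identity \eqref{eq:diff} and $\sigma_s(z(t))\ge0$ give the one-sided bound
\[
g(s)\cdot X\le\sigma_s(z(a))+\mu_l+2A|X|^2+2A\ell_j^2 .
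\]
For any integrable $\phi$ we have $\int|\phi|\le|\int\phi|+2\int\max(\phi,0)$. Therefore
\[
\int_I|\xi\cdot\dot z|\,ds\le|\xi\cdot X_{b_0}|+C\frac{\tau_j}{\tau_l}\big(\rho_j+\mu_l+|X|^2\big).
\]
Here $|\xi\cdot X_{b_0}|\le Md_{b_0}\lesssim M\kappa\mu_j$ by Lemma~\ref{lem:return}, and $\tau_j/\tau_l\lesssim\mu_j/\mu_l$ by (T1). So \eqref{eq:loop} gives $\|\xi\|_{Z_{j-2}}\lesssim MS/\mu_l$. Apart from the vectors $\pm X_b/d_b$ which enter the definition of $M$, all the generators of $Q=Q_{j-2}$ lie in $PZ_{j-2}$. This proves \eqref{eq:xi}.

If $M=1$, Lemma~\ref{lem:john}(iii) with $p=1$ finishes the proof. Suppose that $M>1$, and that it is attained at a point $b$ of level $i\ge j-1$. Then $i<l$, since otherwise \eqref{eq:chord} would give $|\xi\cdot X_b|\le\langle X_b\rangle_l\le d_b$. Put
\[
\xi'=\frac{JX_b}{w_id_b}.
\]
We have $|\xi'|\le A$. For $i'\le i$, (T1) gives
\[
\|\xi'\|_{Z_{i'}}=|\xi'|+\frac{w_{i'}\langle X_b\rangle_{i'}}{w_id_b}\lesssim1 .
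\]
For $b'$ of level greater than $i$, \eqref{eq:chord} gives
\[
\frac{|\xi'\cdot X_{b'}|}{d_{b'}}\le\frac{\tau_i\langle X_{b'}\rangle_i}{w_id_bd_{b'}}\le\frac{\mu_i}{d_b}\le1 .
\]
These two bounds cover all the generators of $Q$, so $\|\xi'\|_Q\lesssim1$. On the other hand, by the antisymmetry of $J$ and (T1),
\[
\frac{|\xi'\cdot X|}{\mu_l}=\frac{\tau_l|\xi\cdot X_b|}{w_id_b\mu_l}=M\frac{w_l}{w_i}\gtrsim M .
\]
Apply Lemma~\ref{lem:john}(iii) to $\xi,\xi'$ and to the vectors $v$ and $X/\mu_l$, where $v\in Q'$ is arbitrary. As $\xi\cdot X=0$, we get
\[
|\xi\cdot v|\,M\lesssim\frac{|Q'|}{|Q|}\,\frac{MS}{\mu_l}.
\]
Dividing by $M$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:count}
For every typical point, $|K|\,P^{\#\Sigma}\lesssim\eps^{-6\eta}\Delta^{-2n}$.
\end{lemma}

\begin{proof}
Put $j_0=-1$. Let $j_1$ be the least regular element of $\Sigma$, and for $i\ge1$ let $j_{i+1}$ be the least regular element of $\Sigma$ with $j_{i+1}\ge j_i+\nu$. The process stops at some $j_q$, with $q\ge0$. Since $R^{q-1}\le P^m\le C/\eps$, we have $q\le2+1/\eta$, and so $\theta^{2q}\le\eps^{-6\eta}$. In particular the induction below has boundedly many steps.

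Let $(j_i,Q^{(i)},\kappa_i)$ be the corresponding stages, and consider the inequality
\begin{equation}\label{eq:ind}
|K|\,R^i\kappa_i\lesssim\theta^{2i}|Q^{(i)}| .
\end{equation}
It holds for $i=0$. Suppose that it holds for some $i<q$. Put $k=j_{i+1}$ and $S=\kappa_i\mu_k$. Then $\mu_k\lesssim S$. Also $\rho_{j_i}\le S$, because $\mu_k\ge R\mu_{j_i}$ when $i\ge1$.

\emph{Case 1: $\ell_k^2\le S$.} We prove \eqref{eq:ind} for $i+1$. Let $j_i<l\le k$. For each chord $X=z(t)-z(a)$ with $t\in U_l$, Lemma~\ref{lem:trap} with $Q'=Q_k$ gives
\[
\langle X\rangle_l\le\frac{\|JX\|_{Z_l}}{w_l}\lesssim\frac{|Q_k|}{|Q^{(i)}|}\,S .
\]
Among these chords, choose a basis of their span which spans a parallelepiped of maximal volume. By Cramer's rule, every chord is a combination of this basis with coefficients in $[-1,1]$. The mean of $|g(s)\cdot(z(s)-z(a))|$ over $U_l$ therefore obeys the same bound. By \eqref{eq:slack},
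\[
\sigma_s(z(a))\le2\mu_l+A\ell_l^2+g(s)\cdot(z(s)-z(a))\qquad(s\in U_l).
\]
Together with $\rho_{j_i}\le S$, this yields $\rho_k\lesssim(|Q_k|/|Q^{(i)}|)\,S$. Since $k$ is regular,
\[
R\kappa_{i+1}=\frac{\theta\rho_k}{\mu_k}\lesssim\theta^2\,\frac{|Q^{(i+1)}|}{|Q^{(i)}|}\,\kappa_i ,
\]
and \eqref{eq:ind} follows for $i+1$.

\emph{Case 2: $\ell_k^2>S$.} We prove the lemma directly. By continuity there is $t\in U_k$ such that $X=z(t)-z(a)$ has length $\sqrt S$. By \eqref{eq:top}, there is a ball $Q'\supset Q_m$ about $0$ whose radius is at least $1/\Delta$ and is $\lesssim1/\Delta$. Lemma~\ref{lem:trap} gives
\[
\sqrt S\lesssim\frac{\|JX\|_{Q'}}{w_k}\lesssim\frac{\Delta^{-2n}}{|Q^{(i)}|}\,S .
\]
Moreover $\sqrt S\le A\tau_k\lesssim\mu_k/\Delta\lesssim S/\Delta$. Hence
\[
|Q^{(i)}|\lesssim\Delta^{-2n}\sqrt S\lesssim\Delta^{-2n-1}\kappa_i\mu_k ,
\]
and \eqref{eq:ind} gives $|K|\,R^i\Delta/\mu_k\lesssim\theta^{2i}\Delta^{-2n}$. The set $\Sigma$ has at most $i\nu+C$ elements below $k$, and at most $m-k+1$ others. So $P^{\#\Sigma}\lesssim R^i\Delta/\mu_k$, and the lemma follows.

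If Case 2 never occurs, then \eqref{eq:ind} holds for $i=q$. The lemma then follows from $P^{\#\Sigma}\lesssim R^q$, $\kappa_q\gtrsim1$ and \eqref{eq:top}.
\end{proof}

\subsection{Counting the points}

\begin{proof}[Proof of Proposition~\ref{prop}]
We now show the dependence on the typical point $a$ by writing $K_a$, $\Sigma_a$ and $d(a,b)$. Put
\[
O_a=\Gamma(z(a))+R^{-1}K_a^\circ .
\]
All these sets lie in one ball of radius $\lesssim1$. Fix $\Sigma\subset\{1,\dots,m\}$ and consider the class of typical points with $\Sigma_a=\Sigma$. For such points, Lemmas~\ref{lem:john}(i) and~\ref{lem:count} give
\[
|O_a|\gtrsim R^{-2n}\eps^{6\eta}\Delta^{2n}P^{\#\Sigma}.
\]
Suppose that $a\ne b$ belong to the class and that $O_a$ meets $O_b$. By the definition of $K_a$ and $K_b$,
\[
\big(\Gamma(z(b))-\Gamma(z(a))\big)\cdot(z(b)-z(a))\le\frac{d(a,b)+d(b,a)}R .
\]
So one of the two points is a return for the other, and their least common ancestor has its level in $\Sigma$. Thus the points of the class whose sets $O_a$ contain a given vector span a subtree which branches only at levels in $\Sigma$. There are at most $P^{\#\Sigma}$ such points.

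Comparing volumes, we see that the class has $\lesssim R^{2n}\eps^{-6\eta}\Delta^{-2n}$ elements. There are at most $2^m\le\eps^{-\eta}$ classes, and $R\lesssim\eps^{-\eta}$. By Lemma~\ref{lem:typical},
\[
\Delta/\eps=P^m\lesssim\eps^{-(2n+7)\eta}\Delta^{-2n}.
\]
Hence $(\osc e)^{2n+1}\lesssim\eps^{1-(2n+7)\eta}$. Applying this with $\eta/4$ in place of $\eta$ gives the proposition.
\end{proof}

\section{Examples}\label{sec:ex}

We use controls $u=(\alpha,\beta,\gamma)\in\R^n\times\R^n\times\R$ and the data
\begin{equation}\label{eq:linear}
f(x,u)=\beta,\qquad L(x,u)=-\alpha\cdot x-\gamma,\qquad\psi_0=-1,
\end{equation}
so that $H=\alpha\cdot x+\beta\cdot\psi+\gamma$. When $\Omega$ is convex, these problems satisfy the convexity hypotheses of \cite{Torres}.

\begin{theorem}\label{th:lower}
For each $n\ge1$ there are $A\ge1$ and $c>0$ with the following property. For all large $N$, with $h=1/N$, each of the following occurs for some problem \eqref{eq:linear} satisfying \textup{(A)}, whose control set is a polytope depending on $N$:
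\begin{description}
\item[(i)] an $h$-extremal lying in $B$ has $\osc E\ge c\,h^{1/(2n+1)}$;
\item[(ii)] an exact extremal lying in $B$ has $\osc E\ge c\,h^{1/(2n)}$.
\end{description}
\end{theorem}

\begin{remark}
The idea of restarting an inner cycle many times along an outer one comes from \cite{DP,Wang}. Here the outer cycle is a polygon whose number of sides grows with $N$. As a result, each new state variable adds $2$, rather than $1$, to the denominator of the exponent.
\end{remark}

We first work with $h=1$ and $\eps\in\{0,1\}$. We identify a control with the affine function $H(\cdot,u)$. The set $\Omega$ is the convex hull of finitely many such functions, called \emph{modes}, and $\cH$ is their maximum. A step from the \emph{state} $(x,\psi)$ has the \emph{test point} $(x,\psi-\alpha)$ and leads to the state $(x+\beta,\psi-\alpha)$. It is \emph{admissible} if $H\ge\cH-\eps$ at its test point.

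\begin{definition}
A \emph{pump of size $\mu=\mu(\delta)$} consists, for every small $\delta>0$, of a set of modes containing the zero function, and of $M$ successive admissible steps. The states are $y_0=0,y_1,\dots,y_M$, the test points are $\hat y_1,\dots,\hat y_M$, and we put $\hat y_0=0$. We require, with $C_0$ independent of $\delta$:
\begin{description}
\item[(P1)] the modes have gradients bounded by $C_0$ and values at $0$ bounded by $C_0\mu$; moreover $|y_k|,|\hat y_k|\le C_0\mu$ and $M\le C_0\mu/\delta$;
\item[(P2)] $\cH(0)=0$ and $\cH(y_M)=\cH(\hat y_M)=:E_*\ge\mu/C_0$;
\item[(P3)] $\cH(\hat y_k)\ge E_*-C_0\delta(M-k)$ for $0\le k\le M$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:pump}
\textup{(a)} For $\eps=0$ and $n=1$ there is a pump of size $\delta^{-1}$.

\textup{(b)} A pump of size $\mu\ge\delta^{-1}$ in dimension $n$ gives a pump of size $\mu\delta^{-2}$ in dimension $n+1$, with the same $\eps$.

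\textup{(c)} For $\eps=1$ and $n=1$ there is a pump of size $\delta^{-2}$.
\end{lemma}

\begin{proof}
(a) Take the modes $0$ and $\pm x\pm\psi$, so that $\cH=|x|+|\psi|$. From the state $(0,p)$, where $p\ge0$ is an integer, use the following values of $(\alpha,\beta)$:
\[
(-1,1)\text{ once},\quad(1,1)\ p\text{ times},\quad(1,0)\text{ once},\quad(1,-1)\ p+1\text{ times}.
\]
These steps are admissible and lead to $(0,-p-1)$. The energy is $p+1$ on the first $p+2$ steps and $p+2$ on the others. Start with $p=0$ and continue by central symmetry. Stop just after the step $(\pm1,0)$ whose energy is $E_*=\lceil1/\delta\rceil$. The energy is nondecreasing, and takes each value $v=1,\dots,E_*$ on exactly $2v$ steps. Properties (P1)--(P3) follow.

\medskip
(b) \emph{The modes.} Constants in $O(\cdot)$ depend only on the given pump. Let $\Lambda$ be a large constant, and then let $\delta$ be small. Choose a multiple $p$ of $12$ such that $\varphi=2\pi/p$ lies in $[\Lambda\delta,2\Lambda\delta]$. Put $r=\mu\delta^{-2}$ and $M'=\lceil\mu/\delta\rceil$. Denote the old variables by $y=(x,\psi)$ and the new conjugate pair by $\zeta\in\R^2$. For $i$ modulo $p$ let
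\[
(\alpha_i,\beta_i)=(\sin i\varphi,\cos i\varphi),\qquad G_i(\zeta)=(\alpha_i,\beta_i)\cdot\zeta .
\]
Write $y_M=(x_*,\psi_*)$. For $i=0,3,6,\dots,p/4-3$ put
\[
\cH_i=\cH,\qquad
\cH_{i+1}=\max\Big\{0,\frac{x_*\cdot(\psi_*-\psi)}{M'}\Big\},\qquad
\cH_{i+2}=\max\Big\{0,\frac{\psi_*\cdot x}{M'}\Big\},
\]
and put $\cH_i=0$ for the remaining indices. The new Hamiltonian is
\[
\cH'=\max\{0,W_0,\dots,W_{p-1}\},\qquad W_i(\zeta,y)=G_i(\zeta)-r+\cH_i(y).
\]
Its modes are $0$ and the sums of $G_i-r$ with a mode of $\cH_i$. A step with the mode $G_i-r$ leaves $y$ unchanged, and we call it \emph{idle}.

\emph{The steps.} Start at $\zeta=(0,r)$, $y=0$, and run through \emph{sides} $i=0,1,2,\dots$. On side $i$ we use the modes of $W_i$, as follows.
\begin{itemize}
\item If $\cH_i=\cH$, make some idle steps and then the $M$ steps of the given pump. The number of idle steps is the largest for which $W_i\ge W_{i+1}$ at the last test point.
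\item On each of the next two sides, make $M'$ idle steps, then $M'$ steps with the other mode of $\cH_i$, and then idle again. This moves $y$ first from $(x_*,\psi_*)$ to $(0,\psi_*)$, and then to $0$. At all the test points of these sides, $\cH_i=0$.
\item On the remaining sides, only idle.
\end{itemize}
A side of the second or third kind continues as long as $W_i\ge W_{i+1}$ at the test point. Near its end we have $\cH_i(y)=\cH_{i+1}(y)=0$. If an idle step of side $i+1$ would then have $W_{i+1}\ge W_i$ at its test point, we pass to side $i+1$. Otherwise we first insert one step with a convex combination of the two idle modes, chosen by the intermediate value theorem so that $W_i=W_{i+1}$ at its test point.

\emph{Geometry of a side.} Throughout, $y=O(\mu)$, and so $0\le\cH_l=O(\mu)$ for all $l$. At the test points of side $i$, the value of $G_i$ is constant, while $\lambda=(\beta_i,-\alpha_i)\cdot\zeta$ increases by $1$ at each step. With $\lambda_*=G_i\tan(\varphi/2)$ we have
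\begin{equation}\label{eq:side}
G_i-G_{i\pm1}=(\lambda_*\mp\lambda)\sin\varphi .
\end{equation}
We assume inductively that $r/2\le G_i\le3r$; this is checked below. Then $\lambda_*\ge\Lambda\mu/(4\delta)$. At a change of side, $W_i-W_{i+1}=O(\varphi)$. So $\lambda$ runs from $-\lambda_*+O(\mu/\varphi)$ to $\lambda_*+O(\mu/\varphi)$, except on the first side, where it starts at $0$. For large $\Lambda$ this has three consequences:
\begin{itemize}
\item there is room for all the prescribed steps, and every side begins with at least $M'$ idle steps;
\item on sides of the second kind, the motion of $y$ ends while $\lambda<0$;
\item $|\lambda|\le1.1\lambda_*$, so that $G_i-G_l\ge r\varphi^2/4\ge\Lambda^2\mu/4$, and hence $W_i>W_l$, for $l\ne i,i\pm1$.
\end{itemize}
For admissibility it remains to compare $W_i$ with $W_{i+1}$, with $W_{i-1}$, and with $0$.

\emph{Comparison with $W_{i+1}$.} On sides of the second and third kinds, $W_i\ge W_{i+1}$ by \eqref{eq:side} and the stopping rule. On a side of the first kind it holds at the last test point. There $\cH_{i+1}$ has Lipschitz constant $O(\delta)$. By (P3) and \eqref{eq:side}, $t$ steps before the end of the pump we have
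\[
W_i-W_{i+1}\ge t(\sin\varphi-O(\delta))\ge0\qquad(0\le t\le M).
\]
On the earlier idle steps the difference is larger still.

\emph{Comparison with the preceding side.} We claim that $W_{i+1}\ge W_i$ at the first test point of side $i+1$. After a side of the second or third kind with no inserted step, this holds by construction. After an inserted step, the difference is $\sin\varphi+O(\varphi^2)>0$. After a side of the first kind, the maximal choice of the number of idle steps gives $W_{i+1}-W_i>-\sin\varphi$ at the last test point. From there to the next test point, $\cH_i$ does not change, by (P2), and $\cH_{i+1}$ remains $0$. Meanwhile $G_{i+1}-G_i$ increases by
\[
\sin\varphi-(\alpha_{i+1}-\alpha_i)(\beta_{i+1}-\beta_i)\ge\sin\varphi ,
\]
where we used $0\le i<p/4$. This proves the claim. During the first $M'$ idle steps, $W_{i+1}-W_i$ increases to at least $\Lambda\mu/2$. The later variations of $\cH_i$ and $\cH_{i+1}$ are $O(\mu)$, so it stays positive.

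\emph{The energy.} Follow the value of $W_i$ at the test points of the successive sides. It starts at $0$. On a side of the first kind it never falls below its initial value, and it gains $E_*$. On the other sides it is constant. At a change of side it varies by $O(\varphi)$, which amounts to $O(1)$ in a full turn. Since $E_*\ge1/(C_0\delta)$, the value is always nonnegative. So all the steps are admissible, and this value is the energy.

A full turn increases the energy by $pE_*/12+O(1)$. We stop in the middle of side $p/2$, on the first turn at which the energy there is at least $r$. Until then the energy stays in $[0,r+O(\mu/\delta)]$, which justifies the assumption $r/2\le G_i\le3r$. There are $O(\Lambda/\delta)$ turns, each of $O(r)$ steps.

Translate $\zeta$ so that the initial state is $0$. Then (P1) holds with size $r$ and a new constant. Since $\alpha_{p/2}=0$, the last state and the last test point have the same energy, which gives (P2). The energy varies by $O(\mu)$ per side, each side has at least $\mu/\delta$ steps, and the energy is constant on the final half side, which also has at least $\mu/\delta$ steps. This gives (P3).

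\medskip
(c) Repeat the construction with $\mu=1$, no variable $y$, and $W_i=G_i-r$. This time, continue side $i$ as long as $W_{i+1}-W_i\le1/2$ at the test point, which is allowed because $\eps=1$. At the first test point of the next side this difference is $1/2+O(\varphi)$, so no inserted steps are needed. The value of the mode in use increases by $1/2+O(\varphi)$ at each change of side, and the energy exceeds it by at most $1/2$. The geometry of the sides, the stopping rule and the verification of (P1)--(P3) are as in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemma~\ref{lem:pump}, in dimension $n$ there are pumps of size $\mu=\delta^{-2n}$ for $\eps=1$, and of size $\mu=\delta^{-(2n-1)}$ for $\eps=0$. Choose $\delta$ so that $C_0\mu/\delta=N$. Add initial steps with the zero mode to make $N$ steps in all. Now multiply the states and the constants $\gamma$ by $h$. We obtain an $(\eps h)$-extremal of $(P_h)$. By (P1), hypothesis (A) holds and the extremal lies in $B$, with $A$ independent of $N$.

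The energy starts at $O(h)$ and ends at $hE_*\ge\delta/C_0^2$. The number $\delta$ is a constant multiple of $h^{1/(2n+1)}$ in the first case and of $h^{1/(2n)}$ in the second.
\end{proof}

\begin{remark}
At the cost of a factor $|\log h|^{-4}$, one problem serves for all the steps $h_j=2^{-j}$ with $j$ large. Let $\lambda_j=j^{-2}$ and $x_j=(1/j,0,\dots,0)$, and let $B_j\subset\R^n$ be the ball of radius $\lambda_j/8$ about $x_j$. Let $\Omega$ be the disjoint union of the control sets obtained above for the steps $h_j$. On the $j$-th of them put
\[
H=\lambda_j\big(\alpha\cdot(x-x_j)+\beta\cdot\psi\big)+\lambda_j^2\gamma-\Lambda'\operatorname{dist}(x,B_j)^2 ,
\]
with a constant $\Lambda'$. Scale the $j$-th extremal by $\lambda_j$ and translate it to $(x_j,0)$. By (P1) it stays within $o(\lambda_j)$ of that point. For $l\ne j$ we have $|x_j-x_l|\ge\max(\lambda_j,\lambda_l)/2$. So along this extremal the controls of the $l$-th set give $H\le(C-\Lambda'/4)|x_j-x_l|^2$, which is negative for large $\Lambda'$. The maximality condition is therefore preserved, and the energy is multiplied by $\lambda_j^2=j^{-4}$.
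\end{remark}

\section{Approximate Extremals in Continuous Time}

Approximate maximality also arises in continuous time, as a necessary condition for nearly optimal controls \cite{Ekeland}. The same exponent governs the stability of the energy integral there.

\begin{corollary}
Let $H$ satisfy the bounds in \textup{(A)}, and let $T\le A$ and $\eps>0$. Suppose that an absolutely continuous curve $z:[0,T]\to B$ and a control $u(t)$ satisfy, almost everywhere,
\[
\dot z=J\nabla H(z,u),\qquad H(z,u)\ge\cH(z)-\eps .
\]
Then $\osc\cH(z(\cdot))\le C(n,A,\eta)\,\eps^{1/(2n+1)-\eta}$ for $0<\eta<1/(2n+1)$. If $A$ is large enough in terms of $n$, no such uniform estimate holds with an exponent greater than $1/(2n+1)$.
\end{corollary}

\begin{proof}
Taylor's formula gives \eqref{eq:slack} with $g=\nabla H(z,u)$, so Proposition~\ref{prop} applies. For the last assertion, take the extremals of Theorem~\ref{th:lower}(i). Since $H$ is affine in $z$, their linear interpolations solve $\dot z=J\nabla H(z,u)$ exactly, with piecewise constant controls. They satisfy the maximality condition with $\eps=O(h)$, and their energy changes by at least $c\,h^{1/(2n+1)}-O(h)$.
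\end{proof}

\end{document}
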